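# Sharp Bounds for Global Optimization by Intermittent Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of the intermittent diffusion (ID) method of Chow, Yang and Zhou. Let $g:\mathbb R^n\to\mathbb R$ be $\ell$-semiconvex, with locally Lipschitz gradient and convergent gradient trajectories. Suppose that $g-\min g\le \frac L2\operatorname{dist}(\cdot,Q)^2$, where $Q$ is the set of global minimizers and $L=\infty$ is allowed, and that the initial point and all critical points lie within distance $R$ of $Q$. Charge one unit per descent and $\ell$ per unit of diffusion time. If $a=\sqrt{2\varepsilon(1/\ell+1/L)}/R<1$, the least cost that guarantees accuracy $\varepsilon$ with probability $1-\delta$ is $\log\delta/\log(1-p(a))$, up to an additive error of one. Here $p(a)$ is the largest mass that a centered isotropic Gaussian gives to a ball of radius $a$ centered at unit distance. The lower bound holds even if the noise is chosen afresh before each diffusion phase with full knowledge of $g$. Without curvature bounds, we also characterize the bounded deterministic schedules that succeed for every smooth coercive $g$ with bounded critical set, convergent gradient trajectories and integrable Gibbs density.

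## 1 Introduction

Many problems in design, imaging and control take the form

$$\min_{x\in\mathbb R^n} g(x),\tag{1.1}$$

where $g$ has many local minima. We write $g^*$ for the minimum value and $Q$ for the set of global minimizers. The gradient flow

$$\dot x(t)=-\nabla g(x(t))\tag{1.2}$$

cannot leave the valley in which it starts. A classical remedy is to add noise:

$$dx(t)=-\nabla g(x(t))\,dt+\sigma(t)\,dW(t).\tag{1.3}$$

Simulated annealing takes $\sigma(t)^2=c/\log t$. Under suitable confinement, the law of $x(t)$ concentrates on $Q$ when $c$ is large [1, 8, 10, 13]. For finite state spaces, Hajek [12] characterized the successful decreasing schedules.

Chow, Yang and Zhou [2] proposed switching the noise on and off instead. Their *intermittent diffusion* (ID) method runs (1.3) with strength $\sigma_i$ for a time $\tau_i$, follows (1.2) to a critical point, and repeats this $N$ times. Their main theorem [2, Theorem 3.1] concerns functions with finitely many minima. It says that the best point found is near $Q$ with high probability if the $\sigma_i$ are small and the $\tau_i$ and $N$ are large. It gives no values for these parameters, and their selection is left open [2, Remark 3.3].

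That statement also needs a qualification. Its proof sends time to infinity before sending the noise to zero, so the durations must depend on the strengths. Indeed, fix $N$ and the $\tau_i$, and start at a nondegenerate local minimizer that is not global. The success probability then tends to zero with the $\sigma_i$.

Later quantitative results mostly concern related algorithms. For Langevin methods at fixed temperature, the bounds in [17, 19] involve a logarithmic Sobolev constant, which can be exponentially large in the inverse temperature. Dong and Tong [6] couple a Langevin chain to gradient descent. For a unique nondegenerate global minimizer they need $O(\log\frac1\varepsilon+\log\frac1\delta)$ iterations, with constants governed by the mixing of the chain. Kontoyiannis and Meyn [14] study parallel diffusions followed by gradient flow, and obtain exploration time $(\log\frac1\delta)^{1+o(1)}$ from low-temperature asymptotics. Other forms of noise are studied in [5, 9].

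With very short diffusion phases, ID becomes a form of basin hopping [23]. Geometric bounds in terms of the measure of a basin are standard for such random starts [3]. Oracle lower bounds of order $\varepsilon^{-n/2}$, obtained by hiding a small well, are also classical [16, 18]. To our knowledge, none of these works determines the best guarantee attainable over all noise schedules.

Theorem 3.1 does so for ID, under the curvature, convergence and distance hypotheses (H1)–(H3) below. It gives an explicit failure bound for all positive $\sigma_i$ and $\tau_i$, together with a converse that determines the optimal cost up to one segment. It allows infinitely many minima, needs no growth at infinity, and involves no barrier height or mixing constant. For example, if $\nabla g$ is $L$-Lipschitz and (H1) and (H3) hold, the optimal worst-case cost is asymptotic to

$$\kappa_n\Big(\frac{LR^2}{4\varepsilon}\Big)^{n/2}\log\frac1\delta\quad(\varepsilon\to0),\qquad \kappa_n=\Gamma\Big(\frac n2+1\Big)\Big(\frac{2e}{n}\Big)^{n/2}\le\sqrt{\pi(n+1)}.\tag{1.4}$$

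Corollary 3.8 treats the random parameter rule proposed in [2]. Theorem 3.9 returns to the setting of an integrable Gibbs density. For smooth coercive functions with bounded critical set and convergent gradient trajectories, it replaces "small noise and long durations" by a necessary and sufficient condition.

The main difficulty is the converse in Theorem 3.1. The schedule may know $g$, so nothing can be hidden from it, and a long diffusion phase lets the drift collect mass in the global well. We split the Fokker–Planck evolution into its parabolic and hyperbolic parts. The first preserves a comparison with Gaussian tails. The second weakens that comparison at a rate controlled by the success probability of one ideal Gaussian jump. Consequently, long phases cannot do better per unit cost than short, strong ones on the worst functions.

Section 2 describes the algorithm and its cost. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

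## 2 The Intermittent Diffusion Algorithm and Its Cost

We study the process analyzed in [2], in which each descent runs to its limit.

1. Choose an initial state $X_0=x_0$.
2. For $i=1,\dots,N$, perform Steps 3 and 4, which form one *segment*.
3. Starting from $X_{i-1}$, solve (1.3) with $\sigma=\sigma_i$ for a time $\tau_i$.
4. From the resulting state, solve (1.2), and call the limit $X_i$.
5. Return a point $X_{opt}$ with the least value of $g$ among $X_0,\dots,X_N$.

In the notation of [2], $\tau_i=T_i-S_i$. A *fixed schedule* consists of deterministic positive numbers $\sigma_i,\tau_i$.

An *adaptive schedule* decides before each segment whether to stop. If it continues, it chooses a duration $\tau_i$ and a bounded measurable noise profile $\sigma_i(t)$, $0\le t\le\tau_i$. These choices may use the past, independent randomness, and complete knowledge of $g$. In particular, one segment may contain a whole annealing run.

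Let $\ell$ be the bound on negative curvature in (H2) below, so that $1/\ell$ is a natural unit of time. The *cost* of a run is

$$\sum_{i=1}^N(1+\ell\tau_i).\tag{2.1}$$

**Remark 2.1.**

1. Diffusion time has to be charged, since one sufficiently long phase can sample a concentrated Gibbs distribution. Theorem 3.1 is unchanged if it is charged at any rate larger than $\ell$.
2. Each descent costs one unit regardless of its duration. Finite descents and total running time are treated in Remark 3.7.
3. Theorem 3.1 and its proof are unchanged if a segment may start from any earlier $X_j$.

## 3 A Sharp Analysis of the ID Method

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$ and $e_1$ a unit vector. Define

$$\Phi(v,\rho)=\mathbb P\big(|e_1+\sqrt v\,\xi|<\rho\big),\qquad p(a)=\max_{v>0}\Phi(v,a)\quad(0<a<1).$$

We write $\varphi_v$ for the density of $\sqrt v\,\xi$ and $\omega_n$ for the volume of the unit ball.

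**Theorem 3.1.** *Let $n\ge1$, $\ell,R\in(0,\infty)$ and $L\in(0,\infty]$. Consider pairs $(g,x_0)$ satisfying the following conditions.*

*(H1) $\nabla g$ is locally Lipschitz, $Q\neq\emptyset$, and every solution of (1.2) converges.*

*(H2) $g+\frac\ell2|x|^2$ is convex. If $L<\infty$, then also $g(x)\le g^*+\frac L2\operatorname{dist}(x,Q)^2$ for all $x$.*

*(H3) The point $x_0$ and every critical point of $g$ lie within distance $R$ of $Q$.*

*For $\varepsilon>0$ put*

$$r=\sqrt{2\varepsilon\Big(\frac1\ell+\frac1L\Big)},\qquad a=\frac rR,$$

*and assume $a<1$.*

*(i) For every such pair and every fixed schedule,*

$$\mathbb P\big(g(X_{opt})\ge g^*+\varepsilon\big)\le\prod_{i=1}^N\big(1-q(\sigma_i,\tau_i)\big),\tag{3.1}$$

*where*

$$q(\sigma,\tau)=\Phi\Big(\frac{\sigma^2(1-e^{-\ell\tau})}{\ell R^2},\ ae^{-\ell\tau/2}\Big)>0.$$

*(ii) For every $K>0$ and $p'\in(p(a),1)$ there is such a pair for which every adaptive schedule of cost at most $K$ satisfies*

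$$\mathbb P\big(g(X_{opt})\ge g^*+\varepsilon\big)\ge(1-p')^K.\tag{3.2}$$

*This $g$ is smooth, grows linearly at infinity, satisfies $-\ell I\le\nabla^2g\le LI$, and has finitely many critical points, all nondegenerate.*

*(iii) For $0<\delta<1$, let $K(\varepsilon,\delta)$ be the infimum of the budgets $K$ for which some schedule of cost at most $K$ has $\mathbb P(g(X_{opt})\ge g^*+\varepsilon)\le\delta$ for all such pairs. For fixed and adaptive schedules alike,*

$$\Lambda\le K(\varepsilon,\delta)\le\Lambda+1,\qquad\Lambda=\frac{\log\delta}{\log(1-p(a))}.\tag{3.3}$$

*Moreover,*

$$\tfrac12a^{-n}\log\tfrac1\delta\le\Lambda\le\kappa_na^{-n}\log\tfrac1\delta,$$

*and the upper bound is an asymptotic equality as $a\to0$ with $n$ fixed.*

The proof uses five lemmas. The first gives a ball from which descent succeeds. Its inequality is a weak form of the interpolation inequality in [21], and similar distance estimates for weakly convex functions appear in [4].

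**Lemma 3.2.** Assume (H1) and (H2), and let $x^*\in Q$. For all $x$,

$$\nabla g(x)\cdot(x-x^*)\ge\Big(1+\frac\ell L\Big)(g(x)-g^*)-\frac\ell2|x-x^*|^2.\tag{3.4}$$

If a solution of (1.2) has $|x(0)-x^*|^2<r^2(1-e^{-\ell\theta})$, then $g(x(\theta))<g^*+\varepsilon$. In particular, every descent from the open ball $B(x^*,r)$ ends below $g^*+\varepsilon$.

*Proof.* Put $u=x-x^*$. For $L=\infty$, (3.4) is the semiconvexity inequality between $x$ and $x^*$. Otherwise let $\lambda=\ell/(L+\ell)$. By (H2),

$$g(x)-(1-\lambda)\nabla g(x)\cdot u-\tfrac\ell2(1-\lambda)^2|u|^2\le g(x^*+\lambda u)\le g^*+\tfrac L2\lambda^2|u|^2.$$

Since $\ell(1-\lambda)^2+L\lambda^2=\ell(1-\lambda)$, division by $1-\lambda$ gives (3.4).

Suppose $g(x(\theta))\ge g^*+\varepsilon$. Then $g(x(t))\ge g^*+\varepsilon$ on $[0,\theta]$. By (3.4), the function $m(t)=r^2-|x(t)-x^*|^2$ satisfies $m'\ge\ell m$ there. Hence $r^2\ge m(\theta)\ge e^{\ell\theta}m(0)>r^2$, a contradiction. □

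**Lemma 3.3.** Assume (H1) and (H2), and let $x^*\in Q$. If $\sigma>0$ is constant and $|x(0)-x^*|\le R$, then the solution of (1.3) is global and

$$\mathbb P(|x(\tau)-x^*|<r)\ge q(\sigma,\tau).$$

*Proof.* Take $x^*=0$. By (3.4), $-\nabla g(x)\cdot x\le\frac\ell2|x|^2$. Itô's formula for $|x|^2$, with localization, rules out explosion and gives

$$\mathbb E|x(\tau)|^2\le e^{\ell\tau}(R^2+n\sigma^2\tau).\tag{3.5}$$

We now make a radial comparison with the linear drift $\frac\ell2x$. Let $f$ be smooth, radial and nonincreasing in the radius, with $0\le f\le 1_{B(0,r)}$. Put

$$u(t,y)=\mathbb Ef\big(e^{\ell t/2}(y+\sqrt{v(t)}\,\xi)\big),\qquad v(t)=\sigma^2(1-e^{-\ell t})/\ell.$$

Then $u_t=\frac\ell2y\cdot\nabla u+\frac{\sigma^2}2\Delta u$. Gaussian convolution preserves radial monotonicity, so $\nabla u(t,y)=-k(t,y)y$ with $k\ge0$. The drift of $u(\tau-t,x(t))$ is therefore

$$k\,\big(\nabla g(x)\cdot x+\tfrac\ell2|x|^2\big)\ge0.$$

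This bounded process is a submartingale. Thus $\mathbb Ef(x(\tau))\ge u(\tau,x(0))\ge u(\tau,Re_1)$. Let $f$ increase to $1_{B(0,r)}$. □

The next proof uses log-concavity of the noncentral chi-square distribution function in its noncentrality parameter (see [7]). We include the argument.

**Lemma 3.4.** The maximum defining $p$ is attained, and $p$ is continuous. Furthermore,

$$a^n/\kappa_n\le p(a)\le\min(a^n,\tfrac12),\qquad\lim_{a\to0}p(a)/a^n=1/\kappa_n.$$

*Proof.* The function $\Phi(v,a)$ is continuous and tends to zero as $v\to0$ or $v\to\infty$, locally uniformly in $a\in(0,1)$. This gives the first two assertions.

We have $\Phi(v,a)=\int_{B(e_1,a)}\varphi_v$ and $\max_v\varphi_v(y)=(\omega_n\kappa_n|y|^n)^{-1}$. Bounding $\varphi_v$ by its values at radii $1\pm a$ gives

$$\Big(\frac a{1+a}\Big)^n\le\kappa_np(a)\le\Big(\frac a{1-a}\Big)^n,$$

which proves the limit. The ball $B(e_1,a)$ lies in a half-space bounded by a hyperplane through the origin, so $p\le\frac12$. With $\lambda=(a^{-2}-1)/v$,

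$$\Phi(v,a)\le e^{\lambda a^2/2}\,\mathbb Ee^{-\lambda|e_1+\sqrt v\xi|^2/2}=a^n.$$

It remains to show that $p(a)/a^n$ is nondecreasing. For $s=|z|^2>1$ let $F(v,s)=\mathbb P(|z+\sqrt v\xi|<1)$, so that $\max_vF(v,s)=p(s^{-1/2})$. With $t=1/(2v)$ and $y=st$, the Poisson mixture formula for the noncentral chi-square law reads

$$F=e^{-y}\sum_{k\ge0}A_k\frac{y^k}{k!},\qquad A_k=\sum_{j\ge k}c_j,\qquad c_j=\frac{e^{-t}t^{n/2+j}}{\Gamma(n/2+j+1)}.$$

Each ratio $c_{k+i}/c_k$ is nonincreasing in $k$. Hence so are $A_k/c_k$ and $A_{k+1}/A_k=1-c_k/A_k$. Now $1+\partial_y\log F$ is the mean of $A_{k+1}/A_k$ under weights proportional to $A_ky^k/k!$. This mean is less than one, and its derivative in $y$ is $\operatorname{Cov}(k,A_{k+1}/A_k)/y\le0$. Therefore $F_s<0$ and $FF_{ss}\le F_s^2$.

The heat equation gives $F_v=2sF_{ss}+nF_s$. At a maximizing $v$ this vanishes, and the last two inequalities yield $F_s/F\le-n/(2s)$. For this $v$, we have $p(s'^{-1/2})\ge F(v,s')$, with equality at $s'=s$. So the continuous function $\log(s^{n/2}p(s^{-1/2}))$ has nonpositive upper left Dini derivative everywhere. It is therefore nonincreasing in $s$. □

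The following estimate is the reason the two bounds in Theorem 3.1 match.

**Lemma 3.5.** For $v>0$ and $0\le\rho\le a<1$,

$$(a-\rho)\,\frac{\partial_\rho\Phi(v,\rho)}{1-\Phi(v,\rho)}\le-\log(1-p(a)).\tag{3.6}$$

*Proof.* Write $f=\partial_\rho\Phi(v,\cdot)$. First let $k=n-1\ge1$. Let $J(y)$ be the average of $e^{y\theta_1}$ over $\theta$ in the unit sphere. It is increasing for $y\ge0$ and satisfies $(y^kJ')'=y^kJ$. In polar coordinates,

$$f(\rho)=c_{n,v}\,e^{-(1-\rho)^2/(2v)}\,G(\rho/v),\qquad G(y)=e^{-y}y^kJ(y).$$

The function $D=e^yG'=(y^kJ)'-y^kJ$ satisfies

$$D(0)\ge0,\qquad D'+D=k(y^{k-1}J)'\ge0.$$

Hence $G'\ge0$. It follows that $f$, and so $f/(1-\Phi)$, is nondecreasing on $[0,1]$. The left side of (3.6) is therefore at most

$$\int_\rho^a\frac{f}{1-\Phi}\le-\log(1-\Phi(v,a))\le-\log(1-p(a)).$$

For $n=1$, the formula for $\max_v\varphi_v$ gives

$$f(\rho)=\varphi_v(1-\rho)+\varphi_v(1+\rho)\le\frac1{\kappa_1(1-\rho^2)}.$$

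Since $\varphi_v$ decreases on $[0,\infty)$,

$$\Phi(v,\rho)=\int_{1-\rho}^{1+\rho}\varphi_v\le\frac{2\rho}{1+\rho}\int_0^{1+\rho}\varphi_v\le\frac\rho{1+\rho}.$$

The left side of (3.6) is thus at most $\frac{a-\rho}{\kappa_1(1-\rho)}\le a/\kappa_1$. By Lemma 3.4, this is at most $p(a)\le-\log(1-p(a))$. □

**Lemma 3.6.** Let $0<r'<R'$. Let $b$ be Lipschitz on $[0,\infty)$, with $b(0)=0$ and $0\le b(\rho)\le\ell(r'-\rho)^+$. For a deterministic bounded measurable $\sigma(t)$, let

$$dY=-b(|Y|)\frac Y{|Y|}\,dt+\sigma(t)\,dW,\qquad|Y(0)|\ge R'.$$

Then

$$\mathbb P(|Y(\tau)|\ge r')\ge\big(1-p(r'/R')\big)^{1+\ell\tau}.$$

*Proof.* Rescale space so that $R'=1$, and put $\mu=-\log(1-p(r'))$. For $0<c\le1$ and $v\ge0$, say that a random vector $Z$ has property $P(c,v)$ if

$$\mathbb P(|Z|\ge\rho)\ge c\,(1-\Phi(v,\rho))\quad\text{for all }\rho\ge0.$$

The initial state has $P(1,0)$. We examine noise and drift separately.

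*Noise.* Add to $Z$ an independent centered Gaussian vector with covariance $v'I$. The function $z\mapsto\mathbb P(|z+\sqrt{v'}\xi|\ge\rho)$ is nonnegative, radial and nondecreasing in $|z|$. Integrating the tail inequality over its level sets shows that $P(c,v)$ becomes $P(c,v+v')$.

*Drift.* Move $Z$ by the deterministic drift for a time $h$. The new radius is at least $\rho$ exactly when $|Z|\ge\rho(h)$, where $\dot\rho=b(\rho)$ and $\rho(0)=\rho$. This flow preserves $[0,r']$ and fixes all larger radii. For $v>0$, Lemma 3.5 gives

$$\frac d{dt}\log\big(1-\Phi(v,\rho(t))\big)\ge-\ell\mu.$$

For $v=0$, the quantity $1-\Phi(0,\rho(t))$ is constant. So $P(c,v)$ becomes $P(ce^{-\ell\mu h},v)$.

Divide $[0,\tau]$ into $m$ equal intervals. On each, add the increment of $\int\sigma\,dW$ and then apply the drift. The final state $Z_m$ has $P(e^{-\ell\mu\tau},\int_0^\tau\sigma^2)$, whence

$$\mathbb P(|Z_m|\ge r')\ge e^{-\ell\mu\tau}(1-p(r')).$$

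The drift is bounded and Lipschitz, and $\int\sigma\,dW$ has continuous paths. Gronwall's inequality therefore gives $Z_m\to Y(\tau)$ almost surely. Since $\{|y|\ge r'\}$ is closed, the bound passes to the limit. □

**Proof of Theorem 3.1.**

(i) Each segment starts at $x_0$ or at a critical point, hence within distance $R$ of some $x^*\in Q$. By Lemmas 3.2 and 3.3, the conditional probability that $g(X_i)<g^*+\varepsilon$, given the past, is at least $q(\sigma_i,\tau_i)$. Successive conditioning gives (3.1).

(ii) By continuity of $p$, choose $r<r_1<r_2<R_1<R_2<R$ with $p(r_2/R_1)\le p'$. Then choose $r_0\in(r,r_1)$ and positive finite $\ell_0<\ell$, $L_0<L$ such that

$$\int_0^{r_0}\min\{L_0\rho,\ \ell_0(r_0-\rho)\}\,d\rho=\frac{r_0^2}{2(1/\ell_0+1/L_0)}>\varepsilon.$$

Extend the integrand by zero and round its two corners. This gives a smooth $b\ge0$ that equals $L_0\rho$ near zero, vanishes on $[r_1,\infty)$, and satisfies $-\ell_0\le b'\le L_0$ and $\int_0^\infty b>\varepsilon$. In particular, $b(\rho)\le\ell(r_2-\rho)^+$. Put

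$$w(x)=-\int_{|x|}^\infty b(\rho)\,d\rho.$$

This smooth function vanishes for $|x|\ge r_1$. Its unique minimizer is $0$, and $w(0)<-\varepsilon$. Its Hessian eigenvalues, $b'(\rho)$ and (for $n\ge2$) $b(\rho)/\rho$, lie in $[-\ell_0,L_0]$.

Let $\Psi$ be smooth on $[0,\infty)$ and constant near zero, with $\Psi'=-1$ on $[r_1,R_1]$ and $\Psi'=1$ on $[R_2,\infty)$. For $\lambda>0$ set

$$g(x)=w(x)+\lambda\big(\Psi(|x|)+z\cdot x\big),$$

where $z=z(\lambda)$, $|z|<\frac12$, is chosen by Sard's theorem so that all critical points are nondegenerate.

The radial velocity of (1.2) is at least $\lambda/2$ for $r_1\le|x|\le R_1$, and at most $-\lambda/2$ for $|x|\ge R_2$. Thus all critical points lie in $B(0,R_2)$, and there are finitely many. Since $g$ grows linearly, every gradient trajectory converges. Every descent from $\{|x|\ge r_1\}$ ends in the shell

$$\mathcal A=\{R_1\le|x|\le R_2\}.$$

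As $\lambda\to0$, the gradient and Hessian of $g-w$ tend to zero uniformly, and $g\to w$ uniformly on $\overline B(0,R_2)$. We may therefore fix $\lambda$ so small that:

- $-\ell I\le\nabla^2g\le LI$;
- $Q\subset B(0,R-R_2)$, and $g>g^*+\varepsilon$ on $\mathcal A$;
- $\|\nabla g-\nabla w\|_\infty\,(K/\ell)\,e^{MK/\ell}\le r_2-r_1$, where $M=\max(\ell_0,L_0)$.

Take any $x_0\in\mathcal A$. Then (H1)–(H3) hold.

Consider a segment that starts in $\mathcal A$. Condition on the past, including the choice of $\tau_i\le K/\ell$ and of $\sigma_i(\cdot)$. Let $Y$ be the diffusion for $w$ with the same starting point and noise. Gronwall's inequality and the third property give $|x(\tau_i)-Y(\tau_i)|\le r_2-r_1$. By Lemma 3.6 with $r'=r_2$ and $R'=R_1$, the segment ends in $\mathcal A$ with conditional probability at least $(1-p')^{1+\ell\tau_i}$.

Let $C_i$ be the cost of the first $\min(i,N)$ segments, and let $I_i$ indicate that all of them end in $\mathcal A$. We have shown that $I_i(1-p')^{-C_i}$ is a submartingale with initial value one. Since $N\le\lfloor K\rfloor$ and $C_i\le K$,

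$$1\le(1-p')^{-K}\,\mathbb P(I_{\lfloor K\rfloor}=1).$$

On this event $X_{opt}\in\mathcal A$, which proves (3.2).

(iii) Letting $p'\downarrow p(a)$ in (ii) shows that any sufficient budget $K$ satisfies $(1-p(a))^K\le\delta$. Thus $K\ge\Lambda$.

Conversely, let $N=\lfloor\Lambda\rfloor+1$, so that $(1-p(a))^N<\delta$. For each $\tau>0$ we can choose $\sigma$ with $q(\sigma,\tau)=p(ae^{-\ell\tau/2})$. By (i) and continuity, $N$ such segments suffice for all small $\tau$. Their cost tends to $N$ as $\tau\to0$. This proves (3.3).

The estimates for $\Lambda$ follow from Lemma 3.4, since $p\le-\log(1-p)\le2p$ for $p\le\frac12$, and $-\log(1-p)\sim p$ as $p\to0$. □

**Remark 3.7.**

1. *Choice of parameters.* There is no need to take $\tau$ extremely small. Let $\tau=1/(n\ell)$ and $\sigma^2=\ell R^2v_*/(1-e^{-1/n})$, where $v_*$ maximizes $\Phi(\cdot,ae^{-1/(2n)})$. By Lemma 3.4,
$$N=\big\lceil\sqrt e\,\kappa_n\,a^{-n}\log(1/\delta)\big\rceil\tag{3.7}$$
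segments suffice.

2. *Location of the output.* If $g$ has no critical value in $(g^*,g^*+\varepsilon)$, the proof of (i) bounds $\mathbb P(X_{opt}\notin Q)$. If $g$ is coercive, every neighborhood $U$ of $Q$ contains $\{g<g^*+\varepsilon\}$ for small $\varepsilon$. Then (3.1) bounds $\mathbb P(X_{opt}\notin U)$, the quantity considered in [2].

3. *Finite descents.* Fix $\theta,\eta>0$ and stop each descent at the first time $t\ge\theta$ with $|\nabla g|\le\eta$. Require (H3) for all points with $|\nabla g|\le\eta$. By Lemma 3.2, part (i) then holds with $a\sqrt{1-e^{-\ell\theta}}$ in place of $a$, and convergence of trajectories is no longer needed. Taking $\theta=\ell^{-1}\log(n+1)$ costs one more factor $\sqrt e$ in (3.7). After time $\theta$, the value of $g$ decreases at rate at least $\eta^2$ until the descent stops. So for $L<\infty$, (H2) and (3.5) bound the expected duration of a whole segment by
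$$\tau+\theta+\frac{Le^{\ell\tau}(R^2+n\sigma^2\tau)}{2\eta^2}.$$

4. *Scope of the converse.* Part (ii) concerns the process of Section 2. It does not cover feedback within a diffusion phase, or methods that record every point of the diffusion path.

The algorithm in [2] draws its strengths and durations at random. We take these draws to be uniform. With suitable scales, this rule is within a factor polynomial in $n$ of the optimum.

**Corollary 3.8.** *Assume (H1)–(H3) and $a<1$. Let all $\sigma_i$ and $\tau_i$ be independent, and uniform on $[0,\alpha]$ and $[0,\gamma]$ respectively. For any $\alpha,\gamma>0$,*

$$\mathbb P(g(X_{opt})\ge g^*+\varepsilon)\le(1-\bar q)^N,\qquad\bar q=\mathbb E\,q(\sigma_1,\tau_1)>0.$$

*If $\alpha\ge8R\sqrt\ell$ and $\gamma\ge1/(n\ell)$, then*

$$\bar q\ge\frac{R}{106\,n^2\alpha\gamma\sqrt\ell}\;a^n.$$

*Proof.* Averaging (3.1) gives the first assertion.

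Let $\chi=|\xi|$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\sqrt n/2\le\chi\le4\sqrt n)\ge\frac3{16}-\frac1{16}=\frac18$. For $0<|y|\le2$, the substitution $s=|y|/\chi$ yields

$$\int_0^{4/\sqrt n}\varphi_{s^2}(y)\,ds=\frac{|y|^{1-n}}{n\omega_n}\,\mathbb E\big[\chi^{-1};\ \chi\ge|y|\sqrt n/4\big]\ge\frac{|y|^{1-n}}{32\,n^{3/2}\omega_n}.$$

The function $|y|^{1-n}$ is subharmonic away from zero. Integrating over $B(e_1,a')$ therefore gives

$$\int_0^{4/\sqrt n}\Phi(s^2,a')\,ds\ge\frac{a'^n}{32\,n^{3/2}}\qquad(0<a'<1).$$

For $\tau\in[\frac1{2n\ell},\frac1{n\ell}]$, the number $h^2=(1-e^{-\ell\tau})/\ell$ lies in $[\frac1{4n\ell},\frac1{n\ell}]$, and $a'=ae^{-\ell\tau/2}$ satisfies $a'^n\ge a^n/\sqrt e$. As $\sigma$ ranges over $[0,\alpha]$, the variable $s=\sigma h/R$ covers $[0,4/\sqrt n]$. Hence

$$\bar q\ge\frac1{\alpha\gamma}\cdot\frac1{2n\ell}\cdot R\sqrt{n\ell}\cdot\frac{a^n}{32\sqrt e\,n^{3/2}}.$$

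Finally, $64\sqrt e<106$. □

We now drop the curvature bounds and ask which schedules succeed at all. For $\sigma_0>0$, let $\mathcal H(\sigma_0)$ be the class of smooth $g$ such that:

- $g(x)\to\infty$ as $|x|\to\infty$, and $\int e^{-2g/\sigma_0^2}\,dx<\infty$;
- the critical set is bounded, and every solution of (1.2) converges.

Given the first condition, the second holds whenever there are finitely many critical points.

**Theorem 3.9.** *Let $0<\sigma_i\le\sigma_0$ and $\tau_i>0$, $i\ge1$, be deterministic, and put $v_i=\sigma_i^2\min(\tau_i,1)$.*

*(i) For $g\in\mathcal H(\sigma_0)$, $x_0\in\mathbb R^n$ and $\varepsilon>0$, there are $c,C>0$, independent of the schedule, with the following property. Given the past, the event $g(X_i)<g^*+\varepsilon$ has probability at least $e^{-C/v_i}$. If $\tau_i\ge e^{C/\sigma_i^2}$, it has probability at least $c$.*

*(ii) We have $\mathbb P(X_{opt}\in U)\to1$ as $N\to\infty$, for every $g\in\mathcal H(\sigma_0)$, every $x_0$ and every neighborhood $U$ of $Q$, if and only if*

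$$\sum_ie^{-C/v_i}=\infty\ \text{ for every }C>0,\qquad\text{or}\qquad\limsup_{i\to\infty}\sigma_i^2\log\tau_i=\infty.\tag{3.8}$$

*Proof.* (i) Normalize $g^*=0$ and put $A=\{g<\varepsilon\}$. Let $B_0$ be a closed ball containing $x_0$ and the critical set. Descent does not increase $g$, so it suffices to bound $\mathbb P(x(\tau)\in A)$ for constant $\sigma\le\sigma_0$ and $x(0)\in B_0$. All constants below are independent of $\sigma$, $\tau$ and $x(0)$. Because $\sigma\le\sigma_0$, constants and powers of $1/\sigma$ can be absorbed in factors $e^{C/\sigma^2}$.

*Step 1: short times.* This step quantifies the steering argument of [2, Lemmas 3.7 and 3.8]. Let $B\supset B_0$ be a closed ball, $x(0)\in B$ and $\tau\le2$. Let $\zeta(t)$ move at constant velocity from $x(0)$ to a point of $Q$ in time $\tau$. Put

$$\psi(t)=\zeta(t)-\zeta(0)+\int_0^t\nabla g(\zeta(s))\,ds.$$

Then $\int_0^\tau|\dot\psi|^2\le C_B'/\tau$. By Gronwall's inequality there is $\eta=\eta(B)>0$ such that $\sup_{[0,\tau]}|\sigma W-\psi|\le\eta$ implies $x(\tau)\in A$. By the Cameron–Martin formula and the symmetry $W\mapsto-W$, this event has probability at least

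$$\exp\Big(-\frac1{2\sigma^2}\int_0^\tau|\dot\psi|^2\Big)\,\mathbb P\Big(\sup_{[0,2]}|\sigma_0W|\le\eta\Big).$$

Thus

$$\mathbb P(x(\tau)\in A)\ge e^{-C_B/(\sigma^2\tau)}\qquad(x(0)\in B,\ \tau\le2).\tag{3.9}$$

*Step 2: a bounded density.* Let $\pi$ be the probability measure with density proportional to $e^{-2g/\sigma^2}$. We use the following standard facts for a smooth integrable weight on $\mathbb R^n$ [11]. The diffusion does not explode. Its Markov semigroup $P_t$ is self-adjoint on $L^2(\pi)$, and for $t>0$,

$$\frac d{dt}\operatorname{Var}_\pi(P_th)=-\sigma^2\int|\nabla P_th|^2\,d\pi.$$

Let $x(0)\in B_0$. Let $B_1$ be the closed unit neighborhood of $B_0$, and let $D$ bound $|\nabla g|$ on $B_1$. Fix $t_0\in(0,1]$ so that, for all $\sigma\le\sigma_0$, the path stays in $B_1$ until $t_0$ with probability at least $\frac12$. Let $\nu$ be the Lebesgue density of $x(t_0)$ restricted to this event. On this event, the Girsanov density relative to $x(0)+\sigma W$ has second moment at most $e^{D^2/\sigma^2}$. Conditioning on the endpoint gives

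$$\int\nu^2\,dx\le\|\varphi_{\sigma^2t_0}\|_\infty\,e^{D^2/\sigma^2}.$$

Discard the set where $\nu>4\int\nu^2$, which has $\nu$-mass at most $\frac14$. The density of $\pi$ is at least $e^{-C_0/\sigma^2}$ on $B_1$. So what remains has the form $h_0\pi$, where

$$0\le h_0\le H:=e^{C_1/\sigma^2},\qquad\int h_0\,d\pi\ge\tfrac14.$$

The function $h_t=P_th_0$ satisfies the same bounds, and the law of $x(t_0+t)$ dominates $h_t\pi$.

*Step 3: long times.* We use a weak Poincaré inequality in the sense of Röckner and Wang [20]. As $\sigma$ decreases, $e^{-2(g-\varepsilon)/\sigma^2}$ increases on $A$ and does not increase off $A$. Hence $\pi(A)\ge c_0>0$ for all $\sigma\le\sigma_0$.

If $B\supset B_0$ is a ball outside which $g\ge\varepsilon+C_1$, then

$$H^2\pi(B^c)\le\frac1{|A|}\int_{B^c}e^{-2(g-\varepsilon-C_1)/\sigma_0^2}\,dx.$$

Fix $B$ so large that the right side is at most $c_0/128$. Let $V(t)=\operatorname{Var}_\pi(h_t)$. Center $h_t$ at its Lebesgue mean on $B$, which lies in $[0,H]$. The Poincaré inequality on $B$ and the boundedness of $g$ there give

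$$V(t)\le e^{C_2/\sigma^2}\sigma^2\int|\nabla h_t|^2d\pi+H^2\pi(B^c)\le-e^{C_2/\sigma^2}V'(t)+\frac{c_0}{128}.$$

Consequently

$$V(t)\le\frac{c_0}{128}+H^2\exp(-te^{-C_2/\sigma^2})\le\frac{c_0}{64}\qquad\text{for }t\ge e^{C_3/\sigma^2}.$$

For these $t$,

$$\mathbb P(x(t_0+t)\in A)\ge\tfrac14\pi(A)-\sqrt{V(t)\pi(A)}\ge c_0/8.$$

This is the second bound in (i).

For $\tau\le2$, the first bound follows from (3.9). For $\tau>2$, we have $\mathbb P(x(\tau-1)\in B)\ge\frac14-H\pi(B^c)\ge\frac18$, and we apply (3.9) to the last unit of time.

(ii) Suppose (3.8) holds, and choose $\varepsilon$ with $\{g<g^*+\varepsilon\}\subset U$. Under either alternative, the lower bounds in (i) have infinite sum. The probability that the first $N$ segments all fail therefore tends to zero.

Suppose (3.8) fails. Then there is $C>0$ with $\sum_ie^{-C/v_i}<\infty$ and $\tau_i\le e^{C/\sigma_i^2}$ for all $i$. Given $D>0$, take a smooth double well $G$ on $\mathbb R$ with three critical points, quadratic growth and negative minimum, such that $G(s)=s^2/2$ for $s\le D$. Set

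$$g(x)=G(x_1)+\tfrac12\sum_{j\ge2}x_j^2,\qquad x_0=0.$$

Then $g\in\mathcal H(\sigma_0)$ and $0\notin Q$. Until the path leaves $B(0,D)$, each descent returns to zero, and the $i$th diffusion phase is $Y(t)=\sigma_ie^{-t}\int_0^te^s\,dW(s)$.

On $[k,k+1]\cap[0,\tau_i]$, each coordinate of $Y$ is bounded in absolute value by that of the martingale $\sigma_ie^{-k}\int_0^te^s\,dW$. Each coordinate of this martingale has quadratic variation at most $e^2v_i$. The exponential maximal inequality and $\lceil\tau_i\rceil\le2e^{C/v_i}$ bound the probability of ever leaving $B(0,D)$ by

$$\sum_i2n\lceil\tau_i\rceil\exp\Big(-\frac{D^2}{2ne^2v_i}\Big)\le4n\sum_i\exp\Big(\frac{C-D^2/(2ne^2)}{v_i}\Big).$$

By dominated convergence, this is less than $\frac12$ for large $D$. Then $X_{opt}=0$ for every $N$ with probability at least $\frac12$. □

## 4 Examples

The following conclusions come from the theorems above and involve no simulation.

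**Problem 1.** *A quartic function.* Consider $g(x)=x^4-16x^2+5x$ from [2, Example 1]. Its gradient is not globally Lipschitz, but (H2) holds with $\ell=32$ and $L=\infty$. The critical points are approximately $-2.904$, $0.157$ and $2.747$, with values $-78.33$, $0.39$ and $-50.06$.

For $x_0\in[-8,2.7]$ we may take $R=5.7$ and $\varepsilon=28$, so that $a>0.232$. With $\tau=1/320$ and the best $\sigma$, Lemma 3.4 gives

$$q\ge ae^{-1/20}/\kappa_1>0.1067.$$

Thus 41 segments return the global minimizer with probability greater than $0.99$.

**Problem 2.** *Periodic functions.* Let $g$ be real analytic and $\mathbb Z^n$-periodic, with $\|\nabla^2g\|\le L$. It has infinitely many minima and no Gibbs probability measure on $\mathbb R^n$, so the argument of [2] does not apply as written.

Gradient trajectories of an analytic function on a compact analytic manifold have finite length [15, 22]. Applied to the torus, this gives (H1). Conditions (H2) and (H3) hold with $\ell=L$ and $R=\sqrt n/2$. For $\varepsilon<nL/16$, formula (3.7) shows that

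$$\Big\lceil\sqrt e\,\kappa_n\Big(\frac{nL}{16\varepsilon}\Big)^{n/2}\log\frac1\delta\Big\rceil$$

segments give accuracy $\varepsilon$ with probability at least $1-\delta$, from any initial point.

**Problem 3.** *Vanishing schedules.* Let $s>0$. Theorem 3.9 decides when each of the following schedules succeeds on all of $\mathcal H(\sigma_0)$.

| $\sigma_i^2$ | $\tau_i$ | Succeeds if and only if |
|---|---|---|
| $\sigma_0^2(\log(i+2))^{-s}$ | any positive constant | $s<1$ |
| $\sigma_0^2$ | $(\log(i+2))^{-s}$ | $s<1$ |
| $\sigma_0^2\,i^{-2}$ | $\exp(i^s)$ | $s>2$ |

The first row shows that small noise and a large fixed duration are not sufficient. The second shows that neither small noise nor long durations are necessary.
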